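\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\GOF}{\mathrm{GOF}}
\newcommand{\FIT}{\mathrm{FIT}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{The computational cost of goodness-of-fit tests\\ for compound Poisson distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
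\maketitle

\begin{abstract}
We test whether count data follow a compound Poisson distribution with unspecified jump law, jumps at most $N$ and intensity at most $\lambda\le N$, against alternatives at Kolmogorov distance $1/N$. Order $N^2$ observations are necessary and sufficient for every $\lambda$. Minimising the Stein discrepancy of Ebner and Swan over the jump law gives a test whose running time is polynomial in $Ne^{\lambda}$, hence polynomial in $N$ when $\lambda=O(\log N)$. We prove that, under the randomised exponential time hypothesis and along any regular sequence with $\lambda/\log N\to\infty$, no test runs in time $\exp(c\min\{\lambda,\log^2N\})$, where $c>0$ is a constant. Under this hypothesis logarithmic intensity is therefore the threshold for polynomial time, and the exponential cost of the Stein test is unavoidable up to $\lambda=\log^2N$. That cost does not persist: a second test, built from convolution roots, runs in time $\exp(O(\log^4N))$ for all $\lambda\le N$. The same time bounds hold for fitting a compound Poisson distribution to data that follow one.
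\end{abstract}

\section{Introduction}\label{sec:intro}

A characterisation of a family of distributions suggests a goodness-of-fit test: estimate how far the characterising identity is from holding, and reject if the estimate is large. This is attractive for infinitely divisible laws, whose densities are rarely explicit but whose Stein identities are simple, see \cite{AH,AGK}. Ebner and Swan \cite{ES} develop the idea for their class of independent additive weighted bias distributions (IAWD), which contains the compound Poisson laws. A related test based on Laplace transforms is given in \cite{GJM}.

The null hypotheses in \cite{ES} are parametric. When the compound Poisson gamma model is rejected for a set of insurance claims, one does not learn whether the compound Poisson structure or the gamma law is at fault. That paper also proposes minimising the discrepancy over the unknown parameters, leaves the study of this procedure open, and reports that computing time restricted its applications. Here we leave the whole jump law free, and ask what it costs to decide whether data are compound Poisson at all.

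If computation is ignored, the question is easy in Kolmogorov distance. One rejects when the empirical law is far from every compound Poisson law, and the separation rate is $n^{-1/2}$ whatever the intensity $\lambda$. The minimisation is not convex, however. The Stein identity is linear in the L\'evy measure, so the discrepancy of \cite{ES} does lead to a convex problem, at the price of a factor exponential in $\lambda$. This factor is familiar. It is the main obstacle in Stein's method for compound Poisson approximation \cite{BCL,BU,Daly}. It also appears in decompounding \cite{BG}, where the rates of \cite{DK} allow the intensity per observation to grow logarithmically with the sample size.

Since the Kolmogorov test has no such factor, one might regard it as a defect of these methods. Theorem~\ref{thm:main} shows that, under a standard complexity hypothesis, it belongs to the problem as long as $\lambda\le\log^2N$, where $N$ bounds the jumps and $1/N$ is the separation. In that range the running time of the minimum discrepancy test is optimal among all algorithms, up to a fixed power. For $\lambda$ much larger than $\log^4N$ we remove the factor, unconditionally. We obtain a gap between the statistically optimal rate and the rates attainable in polynomial time, for a univariate goodness-of-fit problem. Such gaps are better known in high dimension, where they usually rest on average-case assumptions \cite{BR}. Ours rests on a worst-case assumption.

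The closest earlier result known to us is that of Cubitt, Eisert and Wolf \cite{CEW}. They prove that embedding a general stochastic matrix in a continuous-time Markov chain is NP-hard, by encoding a formula in the choice of a matrix logarithm. We borrow this idea. Our logarithms must, however, be translation invariant, and must live on the half-line, where the exact logarithm is unique. Bausch and Cubitt \cite{BC} show that decomposability of finitely supported laws is NP-hard. Infinite divisibility is trivial in their formulation. For sums of independent bounded integer variables, the test of \cite{CDS} takes time exponential in the range of the summands. For compound Poisson laws we know of no earlier lower bound on the running time beyond the number of observations, and of no algorithm that is subexponential in both $N$ and $\lambda$.

Section~\ref{sec:problem} defines the problem and states the main theorem. Section~\ref{sec:stein} treats the minimum discrepancy test, and Section~\ref{sec:roots} the test for arbitrary intensity. Section~\ref{sec:hard} constructs the hard distributions. The proofs are in Appendix~\ref{sec:proofs}.

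\section{A nonparametric testing problem}\label{sec:problem}

For a finite signed measure $\rho$ on $\N_0$, or on a cyclic group $\Z_M$, let $\|\rho\|=\sum_y|\rho(y)|$ and
\[
\widehat\rho(t)=\sum_y\rho(y)e^{\ii ty},\qquad \psi_\rho(t)=\widehat\rho(0)-\widehat\rho(t),\qquad
\CP(\rho)=e^{-\widehat\rho(0)}\sum_{j\ge0}\frac{\rho^{*j}}{j!}.
\]
The Fourier transform of $\CP(\rho)$ is $e^{-\psi_\rho}$. On $\Z_M$ the frequencies are $t_r=2\pi r/M$, and we also use the characters themselves as arguments. We write $d_K$ for the Kolmogorov distance, $d_L\le d_K$ for the L\'evy distance, $\mathcal I$ for the set of infinitely divisible laws on $\R$, and $P_n$ for the empirical law of $n$ independent observations from $P$. The letter $C$ denotes absolute constants.

If $\rho\ge0$, then $X\sim\CP(\rho)$ is compound Poisson with intensity $\|\rho\|$. When its mean is finite it is characterised by
\begin{equation}\label{eq:stein}
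\E\Big[Xf(X)-\sum_{y\ge1}y\rho(y)f(X+y)\Big]=0\quad\text{for all bounded }f .
\end{equation}
This is the IAWD identity of \cite{ES} with $a(x)=x$, $c(x)d(y)=\|\rho\|y$ and $\nu=\rho/\|\rho\|$. Taking for $f$ the indicator of a point gives Panjer's recursion $xP(x)=\sum_yy\rho(y)P(x-y)$, by which we compute compound Poisson probabilities.

\begin{definition}[Testing and fitting]\label{def:problem}
Let $N\ge2$ and $1\le\lambda\le N$ be integers. Let $\mathcal B(N,\lambda)$ be the set of nonnegative measures on $\{1,\dots,N\}$ of mass at most $\lambda$, and let $\mathcal C(N,\lambda)=\{\CP(\rho):\rho\in\mathcal B(N,\lambda)\}$. Consider a randomised algorithm that receives $N,\lambda$ and may draw independent observations from an unknown law $P$ on $\N_0$.
\begin{enumerate}
\item It solves $\GOF(N,\lambda)$ if it accepts with probability at least $0.9$ when $P\in\mathcal C(N,\lambda)$, and rejects with probability at least $0.9$ when $d_K(P,\mathcal C(N,\lambda))\ge1/N$.
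\item It solves $\FIT(N,\lambda)$ if, when $P\in\mathcal C(N,\lambda)$, it returns with probability at least $0.9$ some $\rho\in\mathcal B(N,N)$ with $d_K(P,\CP(\rho))\le1/N$.
\end{enumerate}
\end{definition}

Running time is the worst-case number of bit operations. Drawing an observation counts as one step, as does comparing it with, or reducing it modulo, a given integer. We call a sequence of integers $1\le\lambda_N\le N$ \emph{regular} if $\lambda_{2N}\le2\lambda_N$ for large $N$ and $\lambda_N$ is computable in time $N^{O(1)}$. The lower bounds on time use the randomised exponential time hypothesis \cite{IPZ,Dell}:
\begin{enumerate}
\item[(rETH)] There is $c_0>0$ such that no randomised algorithm with error probability at most $1/3$ decides the satisfiability of $3$-CNF formulas with $m$ clauses in time $O(e^{c_0m})$.
\end{enumerate}
By the sparsification lemma of \cite{IPZ}, this is equivalent to the usual form in which $m$ counts variables.

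\begin{theorem}[Cost of testing and fitting]\label{thm:main}\
\begin{enumerate}
\item[(i)] The minimum discrepancy procedure of Section~\ref{sec:stein} solves $\GOF(N,\lambda)$ and $\FIT(N,\lambda)$ in time $(Ne^\lambda)^C$.
\item[(ii)] Both problems can be solved in time $\exp(C\log^4N)$ with $CN^2\log^3N$ observations, and in time $\exp(C\log^7N)$ with $CN^2$ observations. For large $N$, $\GOF(N,\lambda)$ needs at least $N^2/C$ observations.
\item[(iii)] Assume rETH. There is $c>0$ such that, for every regular sequence with $\lambda_N/\log N\to\infty$, no algorithm solves $\GOF(N,\lambda_N)$ in time
\[
\exp\big(c\min\{\lambda_N,\log^2N\}\big)
\]
for all large $N$. This remains true if the algorithm need only reject those laws $P$ on $\{0,\dots,N\}$ with $d_L(P,\mathcal I)\ge1/N$. The same bound holds for $\FIT(N,\lambda_N)$.
\end{enumerate}
\end{theorem}

By the second sentence of (iii), the lower bound applies to every null class between $\mathcal C(N,\lambda_N)$ and $\mathcal I$. In terms of the sample size we have the following gap.

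\begin{corollary}\label{cor:gap}
Let $(\lambda_n)$ be regular with $\lambda_n/\log n\to\infty$. Consider tests of $P\in\mathcal C(n,\lambda_n)$ from $n$ observations, with both error probabilities at most $0.1$. The minimax separation rate in $d_K$ is of order $n^{-1/2}$, and is attained in time $\exp(C\log^7n)$. Under rETH, no test running in polynomial time attains the rate $n^{-a}$, for any $a>0$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} determines the logarithm of the running time up to constants when $\lambda/\log N\to\infty$ and $\lambda\le\log^2N$. For $\lambda=N$ we leave a gap between the exponents $2$ and $4$. The lower bound concerns the worst jump law, and says nothing against parametric families such as those in \cite{ES}. Our constants are large, and we make no claim that the test of Section~\ref{sec:roots} is practical.
\end{remark}

\section{The minimum discrepancy test}\label{sec:stein}

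Let $\omega$ be the standard normal density. For a law $P$ on $\N_0$ with finite mean, the discrepancy of \cite{ES} between $P$ and $\CP(\rho)$ is
\[
T_\omega(P,\rho)=\int_{-\infty}^{\infty}|D_t(P,\rho)|^2\omega(t)\dd t,\qquad
D_t(P,\rho)=\E_P\Big[\Big(X-\sum_yy\rho(y)e^{\ii ty}\Big)e^{\ii tX}\Big].
\]
The next bound is an $L^2$ counterpart of the exponential Stein factor of \cite{BCL}. Its proof is the usual differential equation argument for characteristic functions \cite{Tik}.

\begin{proposition}\label{prop:stab}
For such $P$ and all $\rho\in\mathcal B(N,\lambda)$ we have $d_K(P,\CP(\rho))\le Ce^{2\lambda}\,T_\omega(P,\rho)^{1/2}$.
\end{proposition}

The map $\rho\mapsto T_\omega(P_n,\rho)$ is a convex quadratic function of $N$ variables. The procedure in Theorem~\ref{thm:main}(i) is as follows.
\begin{enumerate}
\item[(1)] Draw $n=\lceil Ce^{4\lambda}N^6\rceil$ observations. Reject if one of them exceeds $40nN^2$.
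\item[(2)] Minimise $T_\omega(P_n,\rho)$ over $\mathcal B(N,\lambda)$ to within $1/n$. Return the point $\rho_n$ found.
\item[(3)] Reject if $nT_\omega(P_n,\rho_n)>241N^4$, and accept otherwise.
\end{enumerate}

\begin{example}[A law that the identity barely sees]\label{ex:blind}
Let $P(x)\propto\lambda^{x/2}/\Gamma(x/2+1)$ on the odd positive integers, and let $\rho=\lambda\delta_2$. Then $xP(x)=2\lambda P(x-2)$ for all $x\ne1$. Hence $D_t(P,\rho)=P(1)e^{\ii t}$, where $P(1)\le\lambda/(e^\lambda-1)$. Every compound Poisson law on $\N_0$ has a positive Fourier transform at $\pi$, so it gives mass less than $1/2$ to the odd integers. Thus $P$ is at total variation distance at least $1/2$ from all these laws, while its discrepancy is exponentially small for every weight of unit mass. Compare the discussion of exponential Stein factors in \cite{BCL,BU}.
\end{example}

The example shows what is lost. Identity \eqref{eq:stein} determines $\psi_\rho'$ at those frequencies where the characteristic function is not too small. It does not determine the constant of integration on each interval of such frequencies. The characteristic function itself gives these constants modulo $2\pi\ii$, so one integer per interval remains to be chosen. The next two sections bound the cost of this choice from above and from below.

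\section{Goodness-of-fit tests at arbitrary intensity}\label{sec:roots}

\subsection{A short list of exponents}

With $M$ frequencies there seem to be exponentially many ways to choose the logarithm. Only quasi-polynomially many are compatible with a nonnegative L\'evy measure.

\begin{lemma}\label{lem:net}
Let $M\ge3$ and $A\ge1$ be integers and let $0<\delta\le1$. In time $\exp\big(C(A^2\delta^{-2}+\log N)\log^2M\big)$ one can list vectors $w\in(\C\cup\{\infty\})^M$ with the following property. For every $\rho\in\mathcal B(N,N)$ there is a listed $w$ such that, for each $0\le r<M$,
\begin{equation}\label{eq:net}
\text{either}\quad w_r=\infty\ \text{ and }\ \Re\psi_\rho(t_r)\ge A,\qquad\text{or}\quad|w_r-\psi_\rho(t_r)|\le\delta/2 .
\end{equation}
\end{lemma}

The proof replaces the convolution roots $\CP(\rho/(2^jA))$ by empirical measures on few points, following Maurey's method \cite{Pisier}. It then recovers the phase by successive doubling, as in Kitaev's phase estimation \cite{Kitaev}. Near each listed vector the map $\rho\mapsto\CP(\rho)$ can be linearised, so that minimising the Kolmogorov distance becomes a linear programme.

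\begin{theorem}[Arbitrary intensity]\label{thm:upper}
Let $n\ge2$, $L=\log(N^2n)$, $L^{-3/2}\le\delta\le1/2$ and $\varepsilon=C\delta L^{3/2}n^{-1/2}$. From $n$ observations one can compute, in time $\exp(C\delta^{-2}L^4)$, an estimator $\tilde\rho\in\mathcal B(N,\lambda)$ and a test for which the following holds with probability at least $0.95$. If $P\in\mathcal C(N,\lambda)$, the test accepts and $d_K(P,\CP(\tilde\rho))\le\varepsilon$. If $d_K(P,\mathcal C(N,\lambda))\ge\varepsilon$, the test rejects.
\end{theorem}

\subsection{Additive size bias on the half-line}

Let $\mathcal A$ be the class of laws on $[0,\infty)$ with finite mean that satisfy $\E[Xf(X)]=\E[X]\,\E[f(X+Y)]$ for all bounded $f$ and some $Y\ge0$ independent of $X$. By Steutel's theorem these are the infinitely divisible laws on $[0,\infty)$ with finite mean, see \cite{AGK}. The gamma, Dickman and compound Poisson gamma laws of \cite{ES} belong to $\mathcal A$. In the next statement, simulating a Poisson variable whose mean is a given multiple of an observation counts as one step.

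\begin{corollary}\label{cor:real}
Let $R,n\ge2$ be integers, and consider laws $P$ on $[0,\infty)$ with mean at most $R$. From $n$ observations one can test $P\in\mathcal A$ against $d_L(P,\mathcal A)\ge Cn^{-1/2}$, with both error probabilities at most $0.1$, in time $\exp(C\log^7(Rn))$. Under rETH this is impossible in time polynomial in $Rn$, even with $n^{-a}$ in place of $Cn^{-1/2}$, for any $a>0$.
\end{corollary}

\section{A hard family of distributions}\label{sec:hard}

The lower bounds follow from one reduction.

\begin{proposition}\label{prop:red}
Let $m$ be large and $K=\lceil e^{400\sqrt m}\rceil$. Given a $3$-CNF formula with $m$ clauses, one can in time $K^{O(1)}$ either correctly declare it unsatisfiable, or compute a law $P$ on $\{0,\dots,K\}$ with dyadic weights such that
\begin{enumerate}
\item[(a)] if the formula is satisfiable, then $\|P-P^*\|\le e^{-2m}$ for some $P^*\in\mathcal C(K,14m)$;
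\item[(b)] if it is not, then $d_L(P,\mathcal I)\ge1/K$.
\end{enumerate}
\end{proposition}

We first work on a cyclic group, where a compound Poisson law can have several L\'evy measures \cite{Speakman}, and then move to $\N_0$. Throughout, $m$ is sufficiently large, and $O(\cdot)$ and $o(\cdot)$ are uniform in the formula.

\subsection{The construction on a cyclic group}

We cut the formula into about $\sqrt m$ blocks, a standard device in quasi-polynomial lower bounds, see e.g.\ \cite{AIM}. Let $s$ be the least even integer for which $k=s^2$ satisfies $k^2\ge6m$. Then $k^2\le7m$. Split $I=\Z_s^2$ into sets $I_1,I_2$ of size $k/2$. Distribute the variables among the blocks $j\in I_1$ and the clauses among the blocks $l\in I_2$, with at most $k$ in each block.

Put $p=3^k$ and read an element of $\Z_p$ as $k$ ternary digits. In a block of variables, a digit gives a truth value, with $0$ meaning false and $1,2$ true. In a block of clauses, a digit selects one of the three literals of a clause. For $(j,l)\in I_1\times I_2$, let $E_{jl}$ be the set of $(u,v)\in\Z_p^2$ such that every literal selected by $v$ whose variable lies in block $j$ is true under $u$. The formula is satisfiable if and only if there is $a\in\Z_p^I$ with
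\begin{equation}\label{eq:csp}
(a_j,a_l)\in E_{jl}\quad\text{for all }(j,l)\in I_1\times I_2 .
\end{equation}
If some $E_{jl}$ is empty, we declare the formula unsatisfiable and stop.

Let $V=\{1,2,3\}\times\Z_s$. For $j=(j_1,j_2)\in I$ put $V_j=\{(1,j_1),(2,j_2),(3,j_1+j_2)\}$. Two different triples $V_j$ share at most one element. Choose distinct primes $q_v\in[k^3,2k^3]$ for $v\in V$, and put $p_1=5^k$, $p_2=7^k$ and $M=pp_1p_2\prod_vq_v$. Then $M$ is odd and $105^k\le M\le e^{5k}$. By the Chinese remainder theorem,
\[
G=\Z_M\cong\Z_p\times\Z_{p_1}\times\Z_{p_2}\times\prod_{v\in V}\Z_{q_v},
\]
and we write its points as $x=(y,z_1,z_2,h)$. Let $G_j=\{x:h_v=0\text{ for all }v\in V_j\}$, and let $\mu_j$ be the uniform law on this subgroup. For $\iota\in\{1,2\}$, $j\in I_\iota$ and $u\in\Z_p$, define
\[
\chi_{j,u}(x)=\exp\big(2\pi\ii(uy/p+z_\iota/p_\iota)\big),\qquad \sigma_{j,u}=4\pi(\Im\chi_{j,u})\,\mu_j .
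\]
These measures are odd. By orthogonality of characters on $G_j$, their Fourier transforms take values in $2\pi\ii\Z$. Subtracting $\sigma_a=\sum_j\sigma_{j,a_j}$ from a measure $\rho$ therefore does not change $\CP(\rho)$.

Let $I(x)=\{j:x\in G_j\}$ and define the signed measure
\[
g(x)=\begin{cases}\displaystyle\max_{(u,v)\in E_{jl}}\big(\sigma_{j,u}(x)+\sigma_{l,v}(x)\big)&\text{if }I(x)=\{j,l\}\text{ with }j\in I_1,\ l\in I_2,\\[3mm]
\displaystyle\sum_{j\in I}\max_{u\in\Z_p}\sigma_{j,u}(x)&\text{otherwise.}\end{cases}
\]
Then $g(0)=0$, $|g|\le4\pi\sum_j\mu_j$ and $\|g\|\le4\pi k$. Put $U=\CP(g)$. If $a$ satisfies \eqref{eq:csp}, then
\begin{equation}\label{eq:yes}
\rho_a:=g-\sigma_a\ge0,\qquad\rho_a(0)=0,\qquad\|\rho_a\|=g(G)\le4\pi k,\qquad U=\CP(\rho_a).
\end{equation}
So $U$ is a compound Poisson law whenever the formula is satisfiable. For the converse we must exclude all other logarithms of $\widehat U$.

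\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\sigma$ be an odd real signed measure on $G$ with $\sigma(x)\le g(x)+M^{-2}$ for all $x$. Suppose there is $b\in G$ such that $\exp\widehat\sigma(\chi)=\chi(b)$ for every character $\chi$. Then $\sigma=\sigma_a$ for some $a$ satisfying \eqref{eq:csp}.
\end{lemma}

\begin{lemma}[Separation]\label{lem:sep}
If the formula is unsatisfiable, then every $Q\in\mathcal I$ satisfies $\max_{0\le r\le M}|\widehat Q(t_r)-\widehat U(t_r)|>M^{-9}$.
\end{lemma}

\subsection{From the cyclic group to the integers}

If we simply read $\rho_a$ as a measure on $\{1,\dots,M-1\}$, observations from $\CP(\rho_a)$ would reveal $a$ through \eqref{eq:stein}. To prevent this, we make the Fourier transform of the lifted measure almost constant near each $t_r$, and we damp all other frequencies. Put $H=M^{15}$. For an integer $0\le y<M$ and a signed measure $\tau$ on $\Z_M$, define the signed measures on $\N_0$
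\[
\kappa_y=\delta_y*\sum_{j=0}^k\binom{-y/H}{j}(\delta_H-\delta_0)^{*j},\qquad\tau^\uparrow=\sum_{y=0}^{M-1}\tau(y)\kappa_y .
\]
The weights of $\kappa_y$ are those of Newton's formula for extrapolating from $y,y+H,\dots,y+kH$ to $0$. Let $\beta$ put mass $M^{-12}$ on each point $y+jH$ with $1\le y<M$ and $0\le j\le k$. Let $\gamma$ spread mass $k^2$ uniformly over $\{M,2M,\dots,7HM\}$. The signed measure
\[
W=U^\uparrow*\CP(\beta+\gamma)
\]
can be computed from the formula without knowing a solution.

\begin{lemma}[Lifting]\label{lem:lift}
If $a$ satisfies \eqref{eq:csp}, then $\rho^*=\rho_a^\uparrow+\beta+\gamma$ belongs to $\mathcal B(M^{17},2k^2)$, and $P^*=\CP(\rho^*)$ satisfies
\[
\sup_x|P^*(x)-W(x)|\le3e^{-k^2/2},\qquad\max_r|\widehat{P^*}(t_r)-\widehat U(t_r)|\le2M^{-10}.
\]
\end{lemma}

\appendix

\section{Proofs}\label{sec:proofs}

We use two standard inequalities. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} gives
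\begin{equation}\label{eq:dkw}
\mathbb P\big(d_K(P_n,P)>2n^{-1/2}\big)\le2e^{-8}.
\end{equation}
Hoeffding's inequality, applied to real and imaginary parts, gives
\begin{equation}\label{eq:hoef}
\mathbb P\Big(\max_{0\le r<M}|\widehat{P_n}(t_r)-\widehat P(t_r)|>\eta\Big)\le4Me^{-n\eta^2/4}.
\end{equation}

\subsection{The upper bounds}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Write $\psi=\psi_\rho$ and $D_t=D_t(P,\rho)$. Then $\widehat P\,'+\psi'\widehat P=\ii D_t$, so
\[
\widehat P(t)-e^{-\psi(t)}=\ii\int_0^te^{\psi(u)-\psi(t)}D_u\dd u .
\]
We have $0\le\Re\psi\le2\lambda$, and $\omega$ is bounded below on $[-\pi,\pi]$. By Cauchy--Schwarz, the right side has modulus at most $Ce^{2\lambda}|t|^{1/2}T_\omega(P,\rho)^{1/2}$ on that interval. Insert this in Tsaregradskii's inequality \cite{Tsar}, which states that $d_K(P,Q)\le\frac14\int_{-\pi}^\pi|\widehat P(t)-\widehat Q(t)|\,|t|^{-1}\dd t$ for laws on $\Z$ with finite means.
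\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Put $d(x)=xP_n(x)-\sum_yy\rho(y)P_n(x-y)$. Then $T_\omega(P_n,\rho)=\sum_{x,x'}d(x)d(x')e^{-(x-x')^2/2}$. After step (1) this sum has $(nN)^{O(1)}$ terms, and the ellipsoid method \cite{GLS} performs step (2) in time $(nN)^{O(1)}$.

Let $P=\CP(\rho)\in\mathcal C(N,\lambda)$. Then $\E X\le N^2$ and $\E X^2\le2N^4$. Step (1) rejects with probability at most $1/40$. By \eqref{eq:stein}, $D_t(P_n,\rho)$ is an average of $n$ independent centred variables with second absolute moment at most $6N^4$. By Markov's inequality, $nT_\omega(P_n,\rho)\le240N^4$ with probability at least $39/40$. So the test accepts with probability at least $0.95$.

For any $P$, acceptance and Proposition~\ref{prop:stab} give $d_K(P_n,\CP(\rho_n))\le Ce^{2\lambda}N^2n^{-1/2}$. Outside the event in \eqref{eq:dkw}, acceptance thus implies $d_K(P,\CP(\rho_n))<1/N$, provided the constant in step (1) is large enough. This proves the claims on power and on fitting.
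\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Put $J=\lceil\log_2(2N)\rceil$, $\eta_0=\delta/(30A)$, and $\eta_j=1/30$ for $1\le j\le J$. Let $n_j=\lceil4\eta_j^{-2}\log(8M)\rceil$. We run through all ways of choosing, for each $0\le j\le J$, a sequence of $n_j$ points of $\Z_M$. There are $M^{n_0+\dots+n_J}$ choices, which is within the stated bound.

Each choice gives one vector $w$, as follows. Let $\phi_j$ be the empirical characteristic function of the $j$th sequence. If $|\phi_0(t_r)|<1/3$ or some $|\phi_j(t_r)|<1/4$, put $w_r=\infty$. Otherwise let $v_J$ be the principal logarithm of $\phi_J(t_r)$. For $j=J-1,\dots,0$, let $v_j$ be a logarithm of $\phi_j(t_r)$ nearest to $2v_{j+1}$. Put $w_r=-Av_0$.

Now fix $\rho\in\mathcal B(N,N)$. Apply \eqref{eq:hoef} to the probability laws $\CP(\rho/(2^jA))$, reduced modulo $M$. It shows that some choice satisfies
\[
\big|\phi_j(t_r)-e^{-\psi_\rho(t_r)/(2^jA)}\big|\le\eta_j\quad\text{for all }j,r .
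\]
Take this choice, fix $r$, and write $\psi=\psi_\rho(t_r)$. If $|\phi_0(t_r)|<1/3$, then $e^{-\Re\psi/A}<11/30<1/e$, so $\Re\psi\ge A$.

Otherwise $|e^{-\psi/(2^jA)}|\ge|e^{-\psi/A}|\ge3/10$ for all $j$. Hence $w_r$ is finite, and $\phi_j(t_r)=\exp(-\psi/(2^jA)+e_j)$ with $|e_j|\le4\eta_j$. Since $|\psi|\le2N\le2^JA$, we have $v_J=-\psi/(2^JA)+e_J$. Since $|e_j-2e_{j+1}|\le2/5<\pi$, downward induction gives $v_j=-\psi/(2^jA)+e_j$ for all $j$. Therefore $|w_r-\psi|\le4A\eta_0<\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $M=N^2n$, $A=\lceil L\rceil$, $\eta=2(\log(160M)/n)^{1/2}$ and $z_r=\widehat{P_n}(t_r)$. Note that $e^{-A}\le1/M\le\delta\eta$. Let $F_n$ and $F_\rho$ be the distribution functions of $P_n$ and $\CP(\rho)$. By Markov's inequality, $F_\rho(M-1)\ge1-1/n$ for all $\rho\in\mathcal B(N,\lambda)$.

\emph{The procedure.} For each $w$ in the list of Lemma~\ref{lem:net} and each $r$, we define a set $B_r\subset\C$ and an affine function $\ell_r$. If $w_r=\infty$, let $B_r=\{v:\Re v\ge A\}$ and $\ell_r=0$. Otherwise $B_r$ is the closed axis-parallel square with centre $c_r$ and half-side $h_r$, and $\ell_r(v)=e^{-c_r}(1+c_r-v)$, where
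\begin{enumerate}
\item[(a)] if $|z_r|<2\eta/\delta$, then $c_r=w_r$ and $h_r=\delta$;
\item[(b)] if $|z_r|\ge2\eta/\delta$, then $c_r$ is a solution of $e^{-c}=z_r$ nearest to $w_r$, and $h_r=2\eta/|z_r|\le\delta$.
\end{enumerate}
Put
\[
\widetilde F_\rho(x)=\Re\frac1M\sum_{r=0}^{M-1}\ell_r(\psi_\rho(t_r))\sum_{u=0}^xe^{-\ii t_ru},\qquad0\le x<M .
\]
Minimise $\max_{x<M}|F_n(x)-\widetilde F_\rho(x)|$ over those $\rho\in\mathcal B(N,\lambda)$ with $\psi_\rho(t_r)\in B_r$ for all $r$. This is a linear programme of size $M^{O(1)}$. Let $\rho_w$ be a solution, or $0$ if the programme is infeasible. Among the $\rho_w$, let $\tilde\rho$ minimise $\max_{x<M}|F_n(x)-F_{\rho_w}(x)|$, and call the minimum $S$. Reject if
\[
S>2n^{-1/2}+2\Delta,\qquad\text{where }\Delta=8\delta\eta(2+L)+1/n .
\]

\emph{The null hypothesis.} Let $P=\CP(\rho_0)\in\mathcal C(N,\lambda)$. By \eqref{eq:dkw} and \eqref{eq:hoef}, with probability at least $0.95$ we have $d_K(P_n,P)\le2n^{-1/2}$ and $|z_r-\widehat P(t_r)|\le\eta$ for all $r$. Work on this event, and take a $w$ that satisfies \eqref{eq:net} for $\rho_0$.

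First, $\rho_0$ is feasible. Only case (b) needs an argument. There $\widehat P(t_r)=z_r(1+\zeta)$ with $|\zeta|\le\eta/|z_r|\le1/4$. So $\psi_{\rho_0}(t_r)$ is within $\frac43\eta/|z_r|=\frac23h_r$ of a solution of $e^{-c}=z_r$. That solution is within $2\delta<\pi$ of $w_r$, so it is $c_r$.

Second, $|e^{-v}-\ell_r(v)|\le8\delta\eta$ on $B_r$. If $w_r=\infty$, this follows from $e^{-A}\le\delta\eta$. Otherwise $|v-c_r|\le\sqrt2h_r\le1$, and the error is at most $2h_r^2|e^{-c_r}|$. In case (a) we have $|e^{-c_r}|\le e^{\delta/2}(|z_r|+\eta)\le4\eta/\delta$. In case (b) the bound equals $4\eta h_r\le4\delta\eta$.

With $e^{-v}$ in place of $\ell_r(v)$, the function $\widetilde F_\rho$ would be the distribution function of $\CP(\rho)$ reduced modulo $M$. Moreover
\[
\frac1M\sum_{r=0}^{M-1}\Big|\sum_{u=0}^xe^{-\ii t_ru}\Big|\le1+\sum_{1\le r\le M/2}\frac1r\le2+L .
\]
Hence every feasible $\rho$ has $\max_{x<M}|\widetilde F_\rho(x)-F_\rho(x)|\le\Delta$. Comparing $\rho_w$ with $\rho_0$ gives $S\le2n^{-1/2}+2\Delta$, so the test accepts.

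\emph{Power and estimation.} For any $P$ we have $d_K(P_n,\CP(\tilde\rho))\le S+1/n$. Outside the event in \eqref{eq:dkw}, acceptance therefore implies $d_K(P,\CP(\tilde\rho))\le4n^{-1/2}+2\Delta+1/n<\varepsilon$.

\emph{Running time.} The list has length $\exp(O(\delta^{-2}L^4))$, and each entry costs $M^{O(1)}$ steps \cite{GLS}. It suffices to compute with $O(L)$ digits. Indeed, the threshold comparisons here and in Lemma~\ref{lem:net} may be made approximately, and $\rho_0$ satisfies each constraint $\psi_\rho(t_r)\in B_r$ with a margin of at least $M^{-O(1)}$. Rounding thus preserves feasibility and adds only a negligible term to $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Apply Theorem~\ref{thm:upper} with $\delta=1/2$ and $n=\lceil CN^2\log^3N\rceil$, or with $\delta=L^{-3/2}$ and $n=\lceil CN^2\rceil$.

For the number of observations, note that every compound Poisson law $Q$ on $\N_0$ satisfies $Q(1)^2-2Q(0)Q(2)\le0$, by Panjer's recursion. This expression is $12$-Lipschitz in $d_K$ and vanishes at $\mathrm{Po}(1)\in\mathcal C(N,\lambda)$. Move a small mass $\theta$ of $\mathrm{Po}(1)$ from $2$ to $3$. The expression becomes $2\theta/e$, so the new law is at distance at least $\theta/(6e)$ from $\mathcal C(N,\lambda)$. Its $\chi^2$-divergence from $\mathrm{Po}(1)$ is $O(\theta^2)$, so distinguishing the two laws takes at least $1/(C\theta^2)$ observations. Take $\theta=6e/N$.
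\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
Since $\sigma$ is odd,
\begin{equation}\label{eq:box}
-g(-x)-M^{-2}\le\sigma(x)\le g(x)+M^{-2},\qquad\text{so}\qquad|\sigma(x)|\le4\pi\sum_j\mu_j(x)+M^{-2}.
\end{equation}

\emph{Step 1: $b=0$.} The index of $G_j$ is at most $8k^9$, so $\mu_j(x)\le8k^9/M$ and $\sum_x\sigma(x)^2=o(1)$. As $\widehat\sigma$ is purely imaginary, $|\chi(b)-1|\le|\widehat\sigma(\chi)|$. By Parseval's identity, the average of $|\chi(b)-1|^2$ over all characters is $o(1)$. This average equals $2$ unless $b=0$. Hence $b=0$, and $\widehat\sigma$ takes values in $2\pi\ii\Z$.

\emph{Step 2: each block has almost integer coefficients.} By \eqref{eq:box}, truncation gives an odd function $f$ with $|f|\le4\pi$ and $\|\sigma-f\sum_j\mu_j\|\le1/M$. For a character $\xi$ of $G_j$ put
\[
c_j(\xi)=\frac1{2\pi\ii}\int f\xi\dd\mu_j=\frac1{2\pi}\int f\Im\xi\dd\mu_j .
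\]
Then $c_j$ is real, $c_j(\overline\xi)=-c_j(\xi)$, and $\sum_\xi c_j(\xi)^2\le4$ by Parseval's identity. For a character $\chi$ of $G$ write $c_j(\chi)=c_j(\chi|_{G_j})$. Then
\begin{equation}\label{eq:sumc}
\Big|\frac{\widehat\sigma(\chi)}{2\pi\ii}-\sum_jc_j(\chi)\Big|\le\frac1M .
\end{equation}

Fix $j$ and $\xi$, and extend $\xi$ to a character $\chi$ of $G$ uniformly at random. For $l\ne j$, the restriction $\chi|_{G_l}$ is uniform on a set of $\prod_{v\in V_j\setminus V_l}q_v\ge k^6$ characters. Hence $\E|c_l(\chi)|\le2k^{-3}$, and some extension has $\sum_{l\ne j}|c_l(\chi)|\le2k^{-2}$. By \eqref{eq:sumc}, $c_j(\xi)$ is within $3k^{-2}$ of an integer, which we call $c_j^*(\xi)$.

Using \eqref{eq:sumc} again, the integer $\widehat\sigma(\chi)/(2\pi\ii)-\sum_jc_j^*(\chi)$ has modulus at most $3/k+1/M<1$. Therefore
\begin{equation}\label{eq:exact}
\widehat\sigma(\chi)=2\pi\ii\sum_jc_j^*(\chi)\quad\text{for all }\chi .
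\end{equation}

\emph{Step 3: each block carries at most one sine.} Since $M$ is odd, a nontrivial character differs from its conjugate. Thus $2c_j(\xi)^2\le4$, and $|c_j^*|\le1$.

Suppose $c_j^*(\xi)=c_j^*(\xi')=1$ with $\xi\ne\xi'$. As $c_j^*$ is odd, the characters $\xi$, $\xi'$ and $\xi\xi'$ are nontrivial. The function $S=\Im\xi+\Im\xi'$ satisfies $\int S^2\dd\mu_j=1$ and
\[
2-6k^{-2}\le c_j(\xi)+c_j(\xi')\le2\int|S|\dd\mu_j .
\]
Hence $\int(|S|-1)^2\dd\mu_j\le6k^{-2}$. Since $|S|\le2$, this gives $\int|S^2-1|\dd\mu_j=o(1)$. On the other hand,
\[
S^2-1=\Re\big(\xi\overline{\xi'}-\xi\xi'-\tfrac12\xi^2-\tfrac12\xi'^2\big).
\]
In a group of odd order, $\xi\xi'$ is neither $\xi\overline{\xi'}$ nor its conjugate. So the coefficient of $\xi\xi'$ in $S^2-1$ is at most $-1/2$, a contradiction.

It follows that either $c_j^*=0$, or $c_j^*$ equals $1$ at one character $\xi_j$, $-1$ at its conjugate, and $0$ elsewhere. In the first case put $\xi_j=1$. Fourier inversion of \eqref{eq:exact} gives $\sigma=4\pi\sum_j(\Im\xi_j)\mu_j$.

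\emph{Step 4: the sines have the intended form.} Let $G_j^0=\{x\in G_j:y=0\}$. All but a fraction at most $k\cdot k^{-6}$ of its points have $I(x)=\{j\}$. At such a point $\sigma_{j,u}(x)$ does not depend on $u$, so $g(x)=\sigma_{j,0}(x)=-g(-x)$. By \eqref{eq:box}, $|\Im\xi_j(x)-\Im\chi_{j,0}(x)|\le1/M$ there. So the mean square of $\Im\xi_j-\Im\chi_{j,0}$ over $G_j^0$ is $o(1)$.

The character $\chi_{j,0}$ is nontrivial on $G_j^0$, which has odd order. By orthogonality, this mean square is at least $1/2$ unless $\xi_j=\chi_{j,0}$ on $G_j^0$. Therefore $\xi_j=\chi_{j,a_j}$ on $G_j$ for some $a_j\in\Z_p$, and $\sigma=\sigma_a$.

\emph{Step 5: $a$ satisfies the constraints.} Fix $(j,l)\in I_1\times I_2$. Choose $x$ with $y=1$ and with $h_v=0$ exactly for $v\in V_j\cup V_l$. Any third triple meets $V_j\cup V_l$ in at most two elements, so $I(x)=\{j,l\}$. Since $p_1,p_2\ge2p$, we can choose $z_1,z_2$ so that $a_j/p+z_1/p_1$ and $a_l/p+z_2/p_2$ are within $1/(4p)$ of $1/4$, modulo $1$. For $u\ne a_j$ we then have
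\[
\Im\chi_{j,a_j}(x)-\Im\chi_{j,u}(x)\ge\cos\frac{\pi}{2p}-\cos\frac{3\pi}{2p}=2\sin\frac\pi p\,\sin\frac\pi{2p}\ge\frac4{p^2},
\]
and likewise for $l$. If $(a_j,a_l)\notin E_{jl}$, it follows that $g(x)\le\sigma_a(x)-16\pi/(p^2M)$. Since $p^2\le M$, this contradicts \eqref{eq:box}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
Suppose some $Q\in\mathcal I$ has $|\widehat Q(t_r)-\widehat U(t_r)|\le M^{-9}$ for $0\le r\le M$. We show that the formula is satisfiable. Since $|\widehat U|\ge e^{-2\|g\|}\ge e^{-8\pi k}\ge M^{-6}$, we have
\begin{equation}\label{eq:QU}
\widehat Q(t_r)=\widehat U(t_r)e^{O(M^{-3})} .
\end{equation}

For $u\in\R$ let $[u]$ be a nearest integer and $\{u\}=u-[u]$. The L\'evy--Khintchine formula can be written as
\[
\log\widehat Q(t)=\ii bt-\tfrac12vt^2+\int\big(e^{\ii tu}-1-\ii t\{u\}\big)\,\Pi(\mathrm du).
\]
At $t_M=2\pi$ we have $\widehat U=1$, so $|\widehat Q(2\pi)|\ge1-M^{-9}$. As $1-\cos2\pi u\ge8\{u\}^2$, this gives $v+\int\{u\}^2\,\Pi(\mathrm du)\le M^{-9}$. Also
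\[
\int|e^{\ii t_ru}-1|^2\,\Pi(\mathrm du)\le-2\log|\widehat Q(t_r)|\le M .
\]
Now use the identity
\[
e^{\ii tu}-e^{\ii t[u]}-\ii t\{u\}=e^{\ii tu}\big(1-e^{-\ii t\{u\}}-\ii t\{u\}\big)+\ii t\{u\}\big(e^{\ii tu}-1\big).
\]
At $t=t_r$, the first term on the right integrates to $O(M^{-9})$. The second integrates to $O(M^{-4})$, by Cauchy--Schwarz.

Let $\rho\ge0$ be the image under $u\mapsto[u]\bmod M$ of the finite measure $\Pi|_{\{[u]\ne0\}}$. We have shown that $\widehat Q(t_r)=\exp(\ii bt_r-\psi_\rho(t_r)+O(M^{-4}))$. Taking $r=M$ in this formula and in \eqref{eq:QU} shows that $b$ is within $O(M^{-3})$ of an integer. Replace $b$ by that integer. Then \eqref{eq:QU} gives
\[
\exp\big(\psi_\rho(\chi)-\psi_g(\chi)\big)=\chi(b)e^{O(M^{-3})}\quad\text{for every character $\chi$ of $G$.}
\]

The function $\psi_\rho-\psi_g$ is the Fourier transform of the real measure $\sigma'=g-\rho+(\rho(G)-g(G))\delta_0$. Define $\sigma$ by letting $\widehat\sigma(\chi)$ be the logarithm of $\chi(b)$ nearest to $\widehat{\sigma'}(\chi)$. This logarithm is unique, purely imaginary, and within $O(M^{-3})$ of $\widehat{\sigma'}(\chi)$. By uniqueness, $\widehat\sigma(\overline\chi)=\overline{\widehat\sigma(\chi)}=-\widehat\sigma(\chi)$, so $\sigma$ is real and odd. Fourier inversion gives $|\sigma(x)-\sigma'(x)|\le M^{-2}$ for all $x$. Hence $\sigma(x)\le g(x)+M^{-2}$ for $x\ne0$, while $\sigma(0)=g(0)=0$. By Lemma~\ref{lem:rigid}, the formula is satisfiable.
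\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
For $0\le\theta\le1$ and $j\ge1$ we have $|\binom{-\theta}{j}|\le\theta$. Hence $\|\kappa_y-\delta_y\|\le2^{k+1}M/H\le M^{-13}$. The measure $\kappa_y$ has total mass $1$ and is carried by $\{y+jH:0\le j\le k\}$, which lies in the residue class of $y$ modulo $M$.

By \eqref{eq:yes}, each negative atom of $\rho_a^\uparrow$ has size at most $4\pi kM^{-13}\le M^{-12}$ and lies in the support of $\beta$. So $\rho_a^\uparrow+\beta\ge0$. Since $\|\beta\|\le M^{-10}$, the mass of $\rho^*$ is at most $4\pi k+M^{-10}+k^2\le2k^2$. Its support lies in $\{1,\dots,M^{17}\}$. Reducing modulo $M$ gives $\widehat{P^*}(t_r)=\widehat U(t_r)e^{-\psi_\beta(t_r)}$, which proves the second bound.

For the first bound it suffices to show that $|\widehat{P^*}(t)-\widehat W(t)|\le3e^{-k^2/2}$ for all real $t$. Write $t=t_r+u$ with $|u|\le\pi/M$.

Suppose $|u|\le1/(HM)$. Then $\zeta=e^{\ii tH}-1=e^{\ii uH}-1$ has modulus at most $1/M$. The full binomial series $\sum_{j\ge0}\binom{-y/H}{j}\zeta^j$ equals $e^{-\ii uy}$. Therefore
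\[
|\widehat{\kappa_y}(t)-e^{\ii t_ry}|\le\sum_{j>k}M^{-j}\le M^{-k}.
\]
This gives $\psi_{\rho_a^\uparrow}(t)=\psi_{\rho_a}(t_r)+O(kM^{-k})$. Since $U=\CP(\rho_a)$ is a probability law, it also gives $\widehat{U^\uparrow}(t)=e^{-\psi_{\rho_a}(t_r)}+O(M^{-k})$. Hence
\[
|\widehat{P^*}(t)-\widehat W(t)|\le\big|e^{-\psi_{\rho_a^\uparrow}(t)}-\widehat{U^\uparrow}(t)\big|=O(kM^{-k})\le e^{-k^2/2}.
\]

Suppose instead that $1/(HM)<|u|\le\pi/M$. Then $|\sum_{j=1}^{7H}e^{\ii jMu}|\le\pi/(M|u|)\le\pi H$, so $\Re\psi_\gamma(t)\ge k^2(1-\pi/7)\ge k^2/2$. Since $\rho_a^\uparrow+\beta\ge0$ and $\|U^\uparrow\|\le2$, we get $|\widehat{P^*}(t)|\le e^{-k^2/2}$ and $|\widehat W(t)|\le2e^{-k^2/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:red}]
We have $M^{28}\le e^{140k}\le K$ and $6m\le k^2\le7m$. In time $M^{O(1)}$ we compute $W(x)$ for $0\le x\le M^{18}$ to within $M^{-k}$, using Fourier inversion for $U$ and Panjer's recursion for $\CP(\beta+\gamma)$. We replace negative values by $0$, normalise, and round to a law $P$ with dyadic weights, with total rounding error at most $M^{-k}$. We then compute $\max_r|\widehat P(t_r)-\widehat U(t_r)|$ to within $M^{-10}$. If normalisation is impossible, or the computed maximum exceeds $M^{-9}/4$, we declare the formula unsatisfiable. Otherwise we return $P$.

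Suppose the formula is satisfiable, and take $P^*$ from Lemma~\ref{lem:lift}. A value above $M^{18}$ requires more than $M$ jumps, which has probability at most $(2ek^2/M)^M\le e^{-M}$ under $P^*$. Hence
\[
\|P-P^*\|=O(M^{18}e^{-k^2/2})\le e^{-k^2/3}\le e^{-2m}.
\]
The computed maximum is at most $e^{-k^2/3}+3M^{-10}$, so $P$ is returned. This proves (a), and shows that declarations of unsatisfiability are correct.

Suppose the formula is unsatisfiable and $P$ is returned. Then $\max_r|\widehat P(t_r)-\widehat U(t_r)|\le M^{-9}/2$. Assume that $d_L(P,Q)<\theta:=M^{-28}$ for some $Q\in\mathcal I$. For every integer $x$, the definition of $d_L$ gives $Q((x-2\theta,x+\theta])\ge P(x)-2\theta$. So $P$ and $Q$ can be coupled to lie within $2\theta$ of each other, except with probability at most $2\theta(M^{18}+1)$. For $|t|\le2\pi$ this gives
\[
|\widehat Q(t)-\widehat P(t)|\le4\pi\theta+4\theta(M^{18}+1)<M^{-9}/2,
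\]
which contradicts Lemma~\ref{lem:sep}. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Put $\Lambda_N=\min\{\lambda_N,\log^2N\}$. Then $\Lambda_N/\log N\to\infty$, and $\Lambda_{2N}\le2\Lambda_N$ for large $N$. Suppose an algorithm as in (iii) runs in time $e^{c\Lambda_N}$, where $c\le10^{-7}$.

Given a formula with $m$ clauses, let $N$ be the least power of two with $\Lambda_N\ge10^6m$. For large $m$,
\[
N\ge K^2,\qquad\lambda_N\ge14m,\qquad\Lambda_N\le2\cdot10^6m,\qquad\log N=o(m).
\]
Apply Proposition~\ref{prop:red}. If it returns a law $P$, run the algorithm on observations simulated from $P$. At most $e^m$ observations are drawn.

If the formula is satisfiable, the joint law of these observations is within $e^{-m}$, in total variation, of the law of a sample from $P^*\in\mathcal C(N,\lambda_N)$. So the test accepts with probability at least $0.9-e^{-m}$. If the formula is unsatisfiable, then $P$ is carried by $\{0,\dots,N\}$ and $d_L(P,\mathcal I)\ge1/N$. So the test rejects with probability at least $0.9$. This decides satisfiability in time $e^{O(cm)+o(m)}$, which contradicts rETH if $c$ is small enough in terms of $c_0$.

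For fitting, we declare the formula satisfiable if the algorithm returns some $\rho\in\mathcal B(N,N)$ and $d_K(P,\CP(\rho))$, computed to within $1/N$, is at most $1/(2K)$. In the satisfiable case this distance is at most $1/N+e^{-2m}$ with probability at least $0.9-e^{-m}$. In the unsatisfiable case it is at least $1/K$ for every $\rho$. The same contradiction follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
Theorem~\ref{thm:upper} with $N=n$ and $\delta=L^{-3/2}$ gives the upper bound. The two laws in the proof of Theorem~\ref{thm:main}(ii), with $\theta$ a small multiple of $n^{-1/2}$, show that the rate is optimal.

For the last claim we may assume $a\le1$. Repeat the preceding proof, with $n$ the least power of two such that $\Lambda_n\ge10^6m/a^2$. Then $n^a\ge K^2$, $\lambda_n\ge14m$ and $\log n=o(m)$. A polynomial-time test with rate $n^{-a}$ would therefore decide satisfiability in time $e^{o(m)}$.
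\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:real}]
Put $\theta=Rn^2$ and replace each observation $X$ by $X'$, where $X'\sim\mathrm{Po}(\theta X)$ given $X$. Apply Theorem~\ref{thm:upper} to the new sample, with $N=\lambda=20R^2n^3$ and $\delta=L^{-3/2}$.

If $P\in\mathcal A$ has drift $b$ and L\'evy measure $\Pi$, then $X'\sim\CP(\rho)$ with
\[
\rho(j)=\theta b\,\mathbf 1\{j=1\}+\int e^{-\theta u}\frac{(\theta u)^j}{j!}\,\Pi(\mathrm du),\qquad j\ge1,
\]
as one sees from generating functions. Since $\sum_jj\rho(j)\le R^2n^2$, the jumps larger than $N$ have total rate at most $1/(20n)$. So the new sample coincides, with probability at least $0.95$, with a sample from a member of $\mathcal C(N,N)$. The level is thus at most $0.1$.

For any $P$ with mean at most $R$ we have $\E(X'/\theta-X)^2\le n^{-2}$. The laws of $X$ and $X'/\theta$ are therefore within L\'evy distance $n^{-2/3}$. Rescaled members of $\mathcal C(N,N)$ belong to $\mathcal A$. Hence the law of $X'$ is at Kolmogorov distance at least $d_L(P,\mathcal A)-n^{-2/3}$ from $\mathcal C(N,N)$, which gives the power.

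For the last claim, assume $a\le1$ and use Proposition~\ref{prop:red} with $R=n=K^{\lceil2/a\rceil}$. The laws $P$ and $P^*$ have mean at most $K^2\le R$, and $P^*\in\mathcal A\subset\mathcal I$. A polynomial-time test would decide satisfiability in time $e^{O(\sqrt m)}$, contradicting rETH.
\end{proof}

\end{document}
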